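# The Exact Price of Stability in Recurrent Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contractive recurrent models can be replaced by feed-forward ones, but trained models are often not contractive. We determine how much prediction loss instability can save. Consider a recurrent next-token predictor whose transition map is $\lambda$-Lipschitz, whose states have root-mean-square norm $R$, and whose loss is convex and $G$-Lipschitz in the state. For $\lambda>1$, we construct a $1/\lambda$-contractive model on the same state space whose average loss, on every sequence, is larger by at most $RG\sqrt{1-\lambda^{-2}}$. Both this cost and the rate $1/\lambda$ are optimal. For feed-forward predictors with context $k$, the exact worst-case cost is $RG(\sum_{j=0}^k\lambda^{-2j})^{-1/2}$, for every $\lambda>0$. In particular, orthogonal recurrent networks have feed-forward approximations even when they never forget. If one-way functions exist, efficient feed-forward predictors pay the full price even against robust finite-state models.

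## 1 Introduction

Miller and Hardt [14] call a recurrent model *stable* if its transition map is a contraction. Such a model forgets old inputs geometrically, so truncating it to a finite window barely changes its output. They also observe that unstable models can often be made stable with little loss in performance. They call the remaining gap the "price of stability" and study it experimentally.

Their approximation theorem stops at the boundary of the stable regime, as it must. A model with Lipschitz constant one can store a bit forever, and no finite window reproduces its outputs. Their experiments, however, compare losses, and matching the loss of a model is easier than matching its outputs. This suggests a quantitative question.

> *How much lower can the loss of a $\lambda$-Lipschitz recurrent model be than the loss of every stable model?*

We answer this exactly for next-token prediction, with no assumption on how the data are generated. The main observation is that each token reveals the error in the last prediction. A stable model can use this feedback to recover the useful part of what it forgets. Balancing the two effects replaces the expansion rate $\lambda$ by the contraction rate $1/\lambda$. This is a non-linear, distribution-free counterpart of the classical fact that a Kalman filter with vanishing process noise reflects unstable poles into the unit disc [13].

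### 1.1 Contributions

1. We convert any $\lambda$-Lipschitz recurrent predictor with a convex loss into a stable model, or into a convolutional network, with the same state dimension. Earlier guarantees need contraction, linear dynamics, or a probabilistic model of the data, or else produce a predictor that is not stable (Section 6).
2. We prove that both conversions are minimax optimal, including the constants, and that this remains true for the cross-entropy loss. We also show that an optimal stable conversion cannot in general contract faster than $1/\lambda$.
3. Assuming one-way functions, we show that the same price holds computationally for models that visit finitely many states, tolerate constant noise, and have zero Jacobians along the data.

## 2 The Price of Stability

### 2.1 Defining the price

Let $K\subseteq\mathbb R^n$ be a closed convex set containing $0$. A *recurrent model* reads tokens $x_1,x_2,\dots$ and updates a state in $K$ by
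$$h_1=0,\qquad h_{t+1}=\phi(h_t,x_t).$$
It is *$\lambda$-Lipschitz* if $\|\phi(h,x)-\phi(h',x)\|\le\lambda\|h-h'\|$ for all $h,h',x$. Norms are Euclidean, and we do not require differentiability.

The state $h_t$ is used to predict $x_t$ and incurs the loss $p(h_t,x_t)$. Unless stated otherwise, $p(\cdot,x)$ is convex and $G$-Lipschitz on $K$. The loss may score only part of the token, so a token can carry both the current label and the next input.

A *predictor* outputs $m_t\in K$ as a function of $x_1,\dots,x_{t-1}$. It has *context $k$* if $m_t$ is a fixed function of the last $k$ tokens. It is *stable* if $m_t$ is a Lipschitz function of the state of some recurrent model, of any dimension, that is $\mu$-Lipschitz with $\mu<1$. We write
$$\mathcal E_T=\frac1T\sum_{t=1}^T\big[p(m_t,x_t)-p(h_t,x_t)\big],\qquad R_T^2=\frac1T\sum_{t=1}^T\|h_t\|^2 .$$
On an infinite sequence, the *excess loss* is $\limsup\mathcal E_T$ and the *radius* is $\limsup R_T$.

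**Definition 1.** Fix $\lambda,R,G>0$. The *price* of a class of predictors is the supremum, over all $\lambda$-Lipschitz models, convex $G$-Lipschitz losses and sequences of radius at most $R$, of the infimum of the excess loss over the class.

This definition lets the predictor be chosen in hindsight. Our upper bounds will not use that freedom. The answer is expressed through
$$c_k=\Big(\sum_{j=0}^k\lambda^{-2j}\Big)^{-1/2},\qquad\text{and, for }\lambda>1,\qquad c_\infty=\sqrt{1-\lambda^{-2}}.$$

### 2.2 Examples

**Recurrent neural networks.** If $\rho$ is 1-Lipschitz, then $\phi(h,x)=\rho(Wh+Ux)$ is $\|W\|$-Lipschitz. Orthogonal and unitary parameterizations [1] with such an activation have $\lambda=1$.

**Language models.** Let $K=\mathbb R^n$ and $p(h,x)=-\log\operatorname{softmax}(Ch)_x$, where $C$ has rows $C_a$. The gradient is an average of the vectors $C_a-C_x$, so we may take $G=\max_{a,b}\|C_a-C_b\|$. The Hessian is a covariance matrix of the rows, so $p$ is $G^2/4$-smooth. If the text is sampled from the model itself, then $\mathbb E\,\mathcal E_T$ is the Kullback–Leibler divergence per token from the model to the predictor.

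## 3 Unstable Recurrent Models Have Stable Approximations

In this section, we construct the two approximations. All proofs are in the appendix.

### 3.1 Corrected recurrent models

Before applying the transition map, we adjust the state to better explain the token just seen:
$$Q_\eta(m,x)=\arg\min_{z\in K}\Big\{p(z,x)+\frac1{2\eta}\|z-m\|^2\Big\}.$$
The following standard estimate from online learning says that a state with a worse loss than $h$ is moved toward $h$, up to a second-order term.

**Lemma 1.** *The map $Q_\eta(\cdot,x)$ is 1-Lipschitz, and for all $m,h\in K$,*
$$\|Q_\eta(m,x)-h\|^2\le\|m-h\|^2-2\eta\,[p(m,x)-p(h,x)]+\eta^2G^2 .$$

We use no other property of $Q_\eta$. An ordinary gradient step has both properties when $K=\mathbb R^n$, the loss is $\beta$-smooth and $\eta\le2/\beta$. For language models, it can therefore be used whenever the excess loss guaranteed below is at most 8 nats.

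### 3.2 Approximation by stable models

We correct the state, apply the transition, and shrink the result.

**Theorem 1.** *Let $\phi$ be $\lambda$-Lipschitz, and let $0<\mu<\lambda$ with $\mu\lambda\le1$. Set $c=\sqrt{1-\mu/\lambda}$ and $\eta=cR/G$. The recurrent model*
$$m_1=0,\qquad m_{t+1}=\frac\mu\lambda\,\phi\big(Q_\eta(m_t,x_t),x_t\big)$$
*is $\mu$-contractive. On every sequence and for every $T$,*
$$\mathcal E_T\le\frac{cG}2\Big(R+\frac{R_T^2}R\Big).$$
*In particular, $\mathcal E_T\le cRG$ whenever $R_T\le R$.*

For $\lambda>1$, we call the choice $\mu=1/\lambda$ the *reflected model*. Its excess loss is at most $c_\infty RG$. For $\lambda=1$, the bound is $RG\sqrt{1-\mu}$, which tends to zero as $\mu\to1$.

The correction step cannot be dropped. A scalar model with $W=1$ can hold the value $R$ forever, while the same model with any weight in $[0,1)$ decays to zero and can lose the full amount $RG$.

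For recurrent neural networks, we only pay for the directions that are shrunk. Miller and Hardt clip the singular values of $W$ that exceed one. Our analysis suggests inverting them.

**Proposition 1.** *Let $\phi(h,x)=\rho(Wh+Ux)$ on $\mathbb R^n$, with $\rho$ 1-Lipschitz and singular value decomposition $W=\sum_i\sigma_iu_iv_i^\top$. For $0<\mu<1$, put $\sigma_i'=\min\{\sigma_i,1/\sigma_i,\mu\}$ and $W'=\sum_i\sigma_i'u_iv_i^\top$. Suppose $\Delta>0$ satisfies*
$$\frac1T\sum_{t=1}^T\sum_i\sigma_i(\sigma_i-\sigma_i')\langle v_i,h_t\rangle^2\le\Delta^2 .$$
*Then the $\mu$-contractive model $m_{t+1}=\rho(W'Q_{\Delta/G}(m_t,x_t)+Ux_t)$ has $\mathcal E_T\le G\Delta$.*

For the square loss, the correction is linear and can be absorbed into the weights. The architecture is then unchanged.

**Proposition 2.** *Let $\rho$ be 1-Lipschitz and $\|W\|\le\lambda$. Suppose the network $h_{t+1}=\rho(Wh_t+Ux_t)$ predicts $x_t$ by $Ch_t$, with root-mean-square error at most $B$ over $T$ steps and with $R_T\le R$. For $\mu$ as in Theorem 1, there is a network of the same width and activation, with $\|W'\|\le\mu$, whose root-mean-square error is at most*
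$$B+\|C\|R\sqrt{1-\mu/\lambda}.$$
*Its weights depend on the data only through $B$ and $R$.*

### 3.3 Approximation by feed-forward models

Let $m_t^j$ be the corrected model truncated to $j$ steps:
$$m^0_t=0,\qquad m_1^j=0,\qquad m_{t+1}^{j+1}=\phi\big(Q_\eta(m^j_t,x_t),x_t\big).$$
We average over the truncation lengths and predict
$$m_t=c_k^2\sum_{j=0}^k\lambda^{-2j}m_t^j .$$
This is a causal convolutional network with $k$ identical layers and a skip connection from each layer to the output. Like plain truncation, it evaluates $k$ cells per token.

**Theorem 2.** *Let $\lambda>0$ and $\eta=c_kR/G$. The predictor above has context $k$, and on every sequence and for every $T$,*
$$\mathcal E_T\le\frac{c_kG}2\Big(R+\frac{R_T^2}R\Big).$$

Thus context $(RG/\varepsilon)^2$ suffices for excess loss $\varepsilon$, uniformly over all $\lambda\le1$. The context needed by plain truncation diverges as $\lambda\to1$.

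## 4 The Approximations Are Optimal

### 4.1 What is the price of stability?

The worst case occurs for a single linear neuron. Its tokens are pairs $(a,u)\in\{\pm1\}\times\mathbb R$, and
$$K=\mathbb R,\qquad \phi(h,(a,u))=\lambda h+u,\qquad p(h,(a,u))=-ah. \tag{1}$$
The neuron solves a copying task. Each label is announced $k+1$ steps in advance, just outside the window. The neuron stores the pending labels in superposition and subtracts each one once it has appeared.

**Theorem 3.** *For all $\lambda>0$ and $k\ge0$, the price of predictors with context $k$ is exactly $c_kRG$. The price of stable predictors is $0$ if $\lambda\le1$ and exactly $RG\sqrt{1-\lambda^{-2}}$ if $\lambda>1$. These constants cannot be improved by restricting to the softmax cross-entropy loss.*

The table compares these values, in units of $RG$, with the bound given by the truncation argument of [14].

| Regime | Plain truncation | Price of context $k$ | Price of stability |
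|---|---|---|---|
| $\lambda<1$ | $\lambda^k$ | $\lambda^k\sqrt{(1-\lambda^2)/(1-\lambda^{2k+2})}$ | $0$ |
| $\lambda=1$ | $1$ | $1/\sqrt{k+1}$ | $0$ |
| $\lambda>1$ | diverges | $\sqrt{(1-\lambda^{-2})/(1-\lambda^{-2k-2})}$ | $\sqrt{1-\lambda^{-2}}$ |

### 4.2 The reflected rate is necessary

One might hope to pay the optimal price and forget faster than the reflected model does. This is impossible, however large the state space and the Lipschitz constants are.

**Theorem 4.** *Let $\lambda>1$ and consider the model (1). Suppose a stable predictor is $\mu$-contractive, is Lipschitz in the input $u$, and has excess loss at most $c_\infty$ on every sequence of radius at most $1$. Then $\mu\ge1/\lambda$.*

### 4.3 Robust models have the same price

To defeat every stable predictor, the model (1) must store a real number exactly, and its gradients explode. Once computation is limited, neither feature is needed.

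**Theorem 5.** *Assume there are one-way functions secure against polynomial-size circuits. Fix $\lambda>1$ and $0<\gamma<c_\infty$. There are constants $V$ and $r>0$ such that the following holds. For each $N$ there are a model $\phi$ on the unit ball of dimension $\mathrm{poly}(N)$, a cross-entropy loss on $V$ letters with $G\le1+\gamma$, and a distribution on sequences, with these properties.*

1. *The map $\phi$ is $\lambda$-Lipschitz on the whole ball. It can be evaluated in time polynomial in $N$ and the number of bits of precision.*
2. *The model visits at most $4^N+1$ states on the data, and $\phi(\cdot,x_t)$ is constant within distance $r$ of $h_t$.*
3. *Take any family of polynomial-size circuits that map the last $k=\mathrm{poly}(N)$ tokens to a distribution on letters. For large $N$, its expected loss exceeds that of the model by at least $c_\infty-\gamma$ at every step $t\ge k+2$.*
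4. *Some computationally unbounded predictor with context $k$, also allowed to output any distribution, has expected loss at most $2N\log2/(k+1)$ at those steps.*

The network of Theorem 2 is efficient here, so $c_\infty$ is also the exact price for efficient feed-forward predictors. In particular, vanishing gradients along the data do not reduce the worst-case price at all.

## 5 When is instability truly useful?

For next-token prediction with a convex loss, marginal stability gives no advantage that a stable model cannot approach. A Lipschitz constant of $1+\delta$ is worth at most $RG\sqrt{2\delta}$. Three assumptions are responsible for this. Without any one of them, a model with $\lambda=1$ can keep a constant advantage over any given context $k$.

- *Labels are revealed.* Otherwise, the first input can fix a sign that equals all later labels and is never shown again. Our results therefore do not cover tasks such as slot filling.
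- *The norm is Euclidean.* A shift register holding $k+1$ signs is 1-Lipschitz and has radius 1 in $\ell_\infty$. It solves the copying task perfectly.
- *The loss is convex in the state.* Encode the contents of that register as a standard basis vector. The transitions become permutation matrices, and a non-linear $\sqrt2$-Lipschitz readout recovers the label.

Our bounds are weak when $RG$ is large and $\lambda$ is far from one, and Theorem 3 shows that no bound in these three parameters is better. We have not tested the constructions experimentally, and we do not claim that gradient descent finds them. We also do not know whether the bound of Theorem 1 is exact for $\mu<1/\lambda$ among models whose state is their prediction.

## 6 Related Work

The truncation theorem of Miller and Hardt [14] was extended by Hanson and Raginsky [9] to maps with approximately finite memory. Both results approximate outputs, so both need the model to forget. Song [18] bounds the contraction margin that a stable model can have while predicting a long-memory process accurately. We compare stable models with unstable ones on arbitrary data.

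The closest technique is the dynamic mirror descent of Hall and Willett [7], refined in [19], which alternates a gradient step with a known dynamical model. Our correction step is theirs, in the implicit form of [12]. Their theorems assume non-expansive dynamics. Their one-step lemma allows expansion, and on a domain of diameter $D$ it would give average regret of order $DG\sqrt{\lambda^2-1}$. The resulting predictor, however, is in general neither stable nor of finite context. Shrinking a non-expansive map toward an anchor is classical [8]. Schneider and Vodrahalli [16] average over restarts to obtain regret of order $1/\sqrt k$ with recall $k$ against a static comparator. Theorem 2 uses this idea with geometric weights. To our knowledge, the non-linear reflection, the exact prices, and Theorems 4 and 5 are new.

Sharan, Kakade, Liang and Valiant [17] show that context $k$ costs at most $I/k$ in log-loss, where $I$ is the mutual information between past and future. Part 4 of Theorem 5 is an instance of their argument. Park and Tu [15] obtain inverse-context rates for continuous-state systems without stability, assuming non-degenerate process noise and sublinear capacity growth. These results concern Bayes predictors for a stochastic source. Ours are explicit and hold for each sequence, and Theorem 5 shows that the rate of [17] cannot always be attained efficiently.

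For linear systems, pole reflection is classical [13], and prediction with a short memory is studied in [4, 11]. Dogariu, Brahmbhatt and Hazan [3] learn to predict data generated by an unknown non-expansive non-linear system. The proof of Proposition 2 adapts the worst-case analysis of least mean squares [2].

## A Proofs from Section 3

**Proof of Lemma 1.** Proximal maps of closed convex functions are 1-Lipschitz. Let $z=Q_\eta(m,x)$ and suppress $x$. Strong convexity of the objective defining $z$ gives
$$2\eta p(z)+\|z-m\|^2+\|z-h\|^2\le2\eta p(h)+\|m-h\|^2 .$$
Now use $p(z)\ge p(m)-G\|z-m\|$ and $2\eta G\|z-m\|-\|z-m\|^2\le\eta^2G^2$. ∎

**Proof of Theorem 1.** Let $\theta=\mu/\lambda\in(0,1)$. The update stays in $K$ because $K$ is convex and contains $0$. It is $\theta\lambda=\mu$-Lipschitz by Lemma 1, and $\mu^2<\mu\lambda\le1$.

Write $z_t=Q_\eta(m_t,x_t)$, $e_t=\|m_t-h_t\|^2$ and $d_t=\|z_t-h_t\|^2$. Then
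$$m_{t+1}-h_{t+1}=\theta\big(\phi(z_t,x_t)-\phi(h_t,x_t)\big)-(1-\theta)h_{t+1}.$$
Convexity of the squared norm and $\theta\lambda^2\le1$ give
$$e_{t+1}\le\theta\lambda^2d_t+(1-\theta)\|h_{t+1}\|^2\le d_t+c^2\|h_{t+1}\|^2 .$$
Since $e_1=0$ and $d_T\ge0$, summing yields
$$\sum_{t=1}^T(e_t-d_t)\le c^2TR_T^2. \tag{2}$$
This holds however the $z_t$ are chosen. Combining it with Lemma 1 gives $2\eta\,\mathcal E_T\le c^2R_T^2+\eta^2G^2$. Substitute $\eta=cR/G$. ∎

**Proof of Proposition 1.** The model is $\mu$-contractive because $\|W'\|\le\mu$. For scalars $z,h$ and $0\le\sigma'\le\sigma$, the same use of convexity gives
$$(\sigma'z-\sigma h)^2\le\sigma\sigma'(z-h)^2+\sigma(\sigma-\sigma')h^2 .$$
Apply this in each singular direction, using $\sigma_i\sigma_i'\le1$. In the notation of the previous proof,
$$e_{t+1}\le\|W'z_t-Wh_t\|^2\le d_t+\sum_i\sigma_i(\sigma_i-\sigma_i')\langle v_i,h_t\rangle^2 .$$
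Hence $\sum_t(e_t-d_t)\le T\Delta^2$, and Lemma 1 gives $2\eta\,\mathcal E_T\le\Delta^2+\eta^2G^2$. Substitute $\eta=\Delta/G$. ∎

**Proof of Proposition 2.** We may assume $C\neq0$. With $\theta$ and $c$ as above, let
$$P=cR\|C\|,\qquad s=\frac P{B+P}\in(0,1],\qquad\alpha=\frac s{\|C\|^2}.$$
Run the model of Theorem 1 with the correction $z_t=m_t-\alpha C^\top(Cm_t-x_t)$ and predict $Cm_t$. In the variable $m_t/\theta$, this is the network with weights
$$W'=\theta W(I-\alpha C^\top C),\qquad U'=U+\alpha WC^\top,\qquad C'=\theta C,$$
and $\|W'\|\le\mu$.

Let $g_t=Cm_t-x_t$ and $g_t^*=Ch_t-x_t$. Expanding $d_t$ gives
$$e_t-d_t=2\alpha\langle g_t,g_t-g_t^*\rangle-\alpha^2\|C^\top g_t\|^2 .$$
Let $A$ be the root-mean-square norm of $g_t$. Average over $t$, apply (2) and Cauchy–Schwarz, and multiply by $\|C\|^2$ to obtain
$$(2s-s^2)A^2-2sAB-P^2\le0 .$$
The left side is a strictly convex quadratic in $A$ that is negative at $0$ and vanishes at $B+P$. Hence $A\le B+P$. ∎

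**Proof of Theorem 2.** Let $E_j$, $D_j$ and $r_j$ be the averages over $t\le T$ of
$$\|m_t^j-h_t\|^2,\qquad\|Q_\eta(m^j_t,x_t)-h_t\|^2,\qquad p(m_t^j,x_t)-p(h_t,x_t),$$
respectively. Then $E_0=R_T^2$. Since $m_1^{j+1}=h_1$ and $\phi$ is $\lambda$-Lipschitz, $E_{j+1}\le\lambda^2D_j$. Lemma 1 gives $2\eta r_j\le E_j-D_j+\eta^2G^2$. Multiplying by $\lambda^{-2j}$ makes the sum over $j$ telescope:
$$2\eta\sum_{j=0}^k\lambda^{-2j}r_j\le R_T^2+\eta^2G^2c_k^{-2}=R_T^2+R^2 .$$
By convexity of the loss, $\mathcal E_T\le c_k^2\sum_j\lambda^{-2j}r_j\le c_k^2(R_T^2+R^2)/(2\eta)$, which is the stated bound. Finally, $m_t^j$ depends only on the last $j$ tokens. ∎

## B Proofs from Section 4

We repeatedly use the forgetting argument of [14]. Let a $\mu$-contractive model $\psi$ read tokens on which $\|\psi(0,x)\|$ is bounded. Its states are bounded, since $\|\psi(m,x)\|\le\mu\|m\|+\|\psi(0,x)\|$. Restarting it from $0$ therefore changes a Lipschitz readout $j$ steps later by $O(\mu^j)$, uniformly in time.

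### B.1 Proof of Theorem 3

The upper bounds follow from Theorems 1 and 2. For $\lambda\le1$, let $\mu\uparrow\lambda$ in Theorem 1. Prices are non-negative, as the zero loss shows. For the remaining lower bounds, we may rescale so that $R=G=1$. We allow $k=\infty$ when $\lambda>1$.

**The sequence.** Fix a normal sequence of signs $a_t$, meaning that every word of length $j$ has limiting frequency $2^{-j}$. Time averages of functions of finitely many neighboring signs then converge to their expectations under independent uniform signs. The same holds for uniform limits of such functions.

In the model (1), choose the inputs so that
$$h_t=c_k\sum_{j=0}^k\lambda^{-j}a_{t+j}\qquad(t\ge2).$$
Explicitly, $u_1=h_2$, and for $t\ge2$,
$$u_t=h_{t+1}-\lambda h_t=-\lambda c_ka_t+c_k\lambda^{-k}a_{t+k+1},$$
where the last term is absent if $k=\infty$. The time average of $h_t^2$ tends to $c_k^2\sum_j\lambda^{-2j}=1$. The time average of $a_th_t$ tends to $c_k$.

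**Finite context.** Let $k<\infty$ and $t\ge k+2$. The last $k$ tokens depend only on $a_{t-k},\dots,a_{t-1}$ and $a_{t+1},\dots,a_{t+k}$. They do not involve $a_t$. For any predictor with context $k$, the average of $a_tm_t$ therefore tends to $0$, and $\mathcal E_T\to c_k$.

**Stable predictors.** Let $k=\infty$. After the first step, $x_t$ is a function of $a_t$. By forgetting, for each $j$ and all $t\ge j+2$, the output of a stable predictor is within $O(\mu^j)$ of a fixed function of $a_{t-j},\dots,a_{t-1}$. Again the average of $a_tm_t$ tends to $0$, and $\mathcal E_T\to c_\infty$.

**Cross-entropy.** Take a normal sequence on $V$ letters, and replace each sign $a_t$ in the formulas for $h_t$ and $u_t$ by the basis vector $\mathbf e_{a_t}\in\mathbb R^V$. For $t\ge2$, the states are non-negative and have $\ell_1$ norm $B=c_k\sum_{j=0}^k\lambda^{-j}$, which does not depend on $V$. Let $K$ be the Euclidean ball of radius $B$, let $\phi(h,(a,u))$ be the projection of $\lambda h+u$ onto $K$, and let $p(h,(a,u))=-\log\operatorname{softmax}(h)_a$.

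The squared radius is at most $1+B^2/V$. Every softmax probability on $K$ is at most $e^{2B}/V$, so we may take $G^2=1+e^{2B}/V$. The loss of the model at each step $t\ge2$ is at most $\log(V+e^B)-c_k$.

A prediction independent of a uniform letter has expected loss at least $\log V$. The arguments above therefore give excess loss at least $c_k-e^B/V$ for every predictor in the class. Let $V\to\infty$. ∎

### B.2 Proof of Theorem 4

Write $c=c_\infty$, and let $\pi_t$ be the output of the given predictor. We show that $\pi_t$ must agree with the reflected model to first order on small perturbations of the extremal inputs.

**Step 1: removing the radius constraint.** We claim that on every sequence with bounded states,
$$\limsup_{T\to\infty}\Big[\mathcal E_T-\frac c2(1+R_T^2)\Big]\le0. \tag{3}$$
Suppose not. Then there are $s\ge0$, $\delta>0$ and a subsequence of horizons $T$ along which $R_T^2\to s$ and $\mathcal E_T\to\frac c2(1+s)+\delta$. For an integer $M$, put
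$$r=1+\frac{1-s-\delta/c}{2M}.$$
Fix $M$ so large that $r>0$ and $s+Mr^2<M+1$.

Multiply all inputs $u_t$ of the $k=\infty$ sequence in B.1 by $r$. By the same proof, this scaled sequence has radius $r$, and the average excess loss of our predictor on it tends to $cr$.

Form a periodic sequence from two blocks: the first $T$ tokens of the violating sequence, followed by the first $MT$ tokens of the scaled sequence. Change the last input of each block so that the next state $h$ is $0$. All inputs are bounded uniformly in $T$. By forgetting, the predictions within each block differ from those on the original sequence by $O(1)$ in total.

For large $T$ in the subsequence, the periodic sequence thus has radius less than $1$. Its excess loss is
$$\frac{\frac c2(1+s)+\delta+Mcr}{M+1}+o(1)=c+\frac\delta{2(M+1)}+o(1)>c .$$
This contradicts the hypothesis and proves (3).

**Step 2: an energy identity.** Fix $\varepsilon\ge0$ and an integer $N\ge2$. Let $b_t=1$ if $N$ divides $t$, and $b_t=0$ otherwise. Given any signs $a_2,a_3,\dots$, put
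$$u_t=-\lambda ca_t+\varepsilon b_t,\qquad h_t=-\sum_{j\ge0}\lambda^{-j-1}u_{t+j}\qquad(t\ge2).$$
With first token $(1,h_2)$, this is a bounded trajectory of (1). Define $m_2=0$ and $m_{t+1}=m_t/\lambda+\varepsilon b_t/\lambda^2$, which is the update of the reflected model. Then $0\le m_t\le\varepsilon/(\lambda^2-\lambda)$ and
$$h_{t+1}-\lambda^2m_{t+1}=\lambda(h_t-m_t-ca_t).$$
Substitute this into the identity $(h-m)^2=\lambda^{-2}(h-\lambda^2m)^2+c^2h^2-(\lambda^2-1)m^2$ to get
$$(h_{t+1}-m_{t+1})^2=(h_t-m_t)^2-2ca_t(h_t-m_t)+c^2(1+h_{t+1}^2)-(\lambda^2-1)m_{t+1}^2 .$$
Summing over $2\le t\le T$ gives
$$\sum_ta_t(h_t-m_t)=\frac c2\sum_t(1+h_t^2)-\frac{\lambda^2-1}{2c}\sum_tm_t^2+O(1).$$

Let $\pi_t^\varepsilon$ be the prediction when the first token is replaced by $(1,0)$. It differs from $\pi_t$ by $O(\mu^t)$, and it depends on the signs only through $a_2,\dots,a_{t-1}$. Since $T\mathcal E_T=\sum_ta_t(h_t-\pi_t)$, the last display and (3) give, for every sequence of signs,
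$$\limsup_{T\to\infty}\frac1T\sum_{t=2}^Ta_t(m_t-\pi_t^\varepsilon)\le C_\lambda\varepsilon^2, \tag{4}$$
where $C_\lambda$ depends only on $\lambda$.

**Step 3: the unperturbed predictions vanish.** Take $\varepsilon=0$, so that $m_t=0$. Draw the signs in order, with $a_t=-\operatorname{sign}(\pi_t^0)$ with probability $3/4$, where $\operatorname{sign}(0)=1$. Then $\mathbb E[-a_t\pi_t^0]=\frac12\mathbb E|\pi_t^0|$. The predictions are uniformly bounded, so (4) and the reverse Fatou lemma imply
$$\frac1T\sum_{t=2}^T\mathbb E|\pi_t^0|\to0. \tag{5}$$

For a sign word $w$ of length $j$, let $F(w)$ be the prediction after reading the corresponding tokens from state $0$. By forgetting, there is a constant $C$ such that $|\pi_t^0-F(w)|\le C\mu^j$ whenever $t\ge j+2$ and the last $j$ signs spell $w$. At each such $t$, this event has probability at least $4^{-j}$. Hence (5) forces $|F(w)|\le C\mu^j$ for every $w$. Taking $j=t-2$ shows that $|\pi^0_t|\le2C\mu^{t-2}$ for every sequence of signs.

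**Step 4: the response to an impulse.** Suppose $\mu<1/\lambda$. Let $L$ be the product of the predictor's Lipschitz constant in $u$ and that of its readout. Choose $j$ such that
$$\kappa=\lambda^{-j-2}-\frac{L\mu^j}{1-\mu}>0,$$
and set $N=j+2$. At the times $t=iN+j+1$ with $i\ge1$, the latest impulse entered at time $iN$. At these times,
$$m_t\ge\varepsilon\lambda^{-j-2},\qquad|\pi_t^\varepsilon-\pi_t^0|\le\frac{L\varepsilon\mu^j}{1-\mu}.$$
By Step 3, $m_t-\pi_t^\varepsilon\ge\kappa\varepsilon-o(1)$ there, whatever the signs are.

Now choose $a_t=\operatorname{sign}(m_t-\pi_t^\varepsilon)$ recursively. Every term in (4) is then non-negative, so $\kappa\varepsilon/N\le C_\lambda\varepsilon^2$. This fails for small $\varepsilon>0$. ∎

### B.3 Proof of Theorem 5

We use two published results.

- *Pseudorandom functions* [5, 10]. Under our assumption, for each power of two $V$ there are polynomial-time functions $F_\kappa:\mathbb Z_{2^N}\to[V]$, with keys $\kappa\in\{0,1\}^N$, such that polynomial-size oracle circuits distinguish $F_\kappa$ with a uniform key from a uniformly random function with only negligible advantage.
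- *Weighted list decoding* [6]. Given non-negative integer weights $\omega$ on $\mathbb F_q^2$ and $1\le d<q$, one can list all polynomials $P$ of degree at most $d$ with $\sum_\alpha\omega(\alpha,P(\alpha))>\sqrt d\,\|\omega\|_2$, in time polynomial in $q$ and $\|\omega\|_1$.

The idea is to run a pseudorandom generator on nearly orthogonal codewords. Any permutation of such codewords is almost an isometry. The slack between $1$ and $\lambda$ is spent on displaying the next letter.

**The code.** Let $c=c_\infty-\gamma/2$ and $b=\sqrt{1-c^2}$, so that $b>1/\lambda$. Fix $0<\tau<b/2$ with $(1+\tau)/(b-2\tau)\le\lambda$, and a prime $q=O(N)$ with $q\ge8N/\tau^3$.

Let $S=\{0,1\}^N\times\mathbb Z_{2^N}$. For $s=(\kappa,i)$, put $s^+=(\kappa,i+1)$ and $a(s)=F_\kappa(i)$. Let $P_s$ be the polynomial over $\mathbb F_q$ whose coefficients are the $2N$ bits of $s$, and define the unit vectors
$$v_s=q^{-1/2}\sum_{\alpha\in\mathbb F_q}\mathbf e_{(\alpha,P_s(\alpha))}\in\mathbb R^{q^2}.$$
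Distinct polynomials $P_s,P_{s'}$ agree in fewer than $2N$ points, so $0\le\langle v_s,v_{s'}\rangle\le\tau^3/4$. By bounding row sums, the Gram matrix of at most $4/\tau^2$ distinct codewords has norm at most $1+\tau$.

For $\|v\|\le1$, let $A(v)=\{s:\langle v,v_s\rangle>\tau\}$. Then
$$\tau^2|A(v)|^2\le\Big\|\sum_{s\in A(v)}v_s\Big\|^2\le|A(v)|+\frac{\tau^3}4|A(v)|^2,$$
so $|A(v)|\le2/\tau^2$.

**The model.** States are pairs $(v,y)$ in the unit ball $K\subset\mathbb R^{q^2}\times\mathbb R^V$. Encode $s$ by $h(s)=(bv_s,\,c\,\mathbf e_{a(s)})$. Let $w_s(v)$ be the number $(\langle v,v_s\rangle-\tau)/(b-2\tau)$ clipped to $[0,1]$. It vanishes for $s\notin A(v)$. Define
$$\Phi(v,y)=\Pi_K\bigg(b\sum_sw_s(v)\,v_{s^+},\ \ c\sum_{a\in[V]}\Big(\sum_{s:\,a(s^+)=a}w_s(v)^2\Big)^{1/2}\mathbf e_a\bigg),$$
where $\Pi_K$ is the projection onto $K$.

The first token is a uniform $s_2\in S$. It has zero loss and sends every state to $h(s_2)$. For $t\ge2$, let $x_t=a(s_t)$ and $s_{t+1}=s_t^+$. On a letter $a$, the transition is $\Phi$ and the loss is $-\log\operatorname{softmax}(y)_a$. As in B.1, we may take $G^2=1+e^2/V$. Fix a power of two $V$ so large that $G\le1+\gamma$ and $3/V<\gamma/2$.

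**Part 1.** For two states, the difference $\xi=w(v)-w(v')$ is supported on $A(v)\cup A(v')$, which has at most $4/\tau^2$ elements. The Gram bound gives
$$\|\xi\|\le\frac{\sqrt{1+\tau}}{b-2\tau}\,\|v-v'\| .$$
The map $s\mapsto s^+$ is injective, so the Gram bound also shows that the first argument of $\Pi_K$ changes by at most $b\sqrt{1+\tau}\,\|\xi\|$. The second changes by at most $c\|\xi\|$, by the reverse triangle inequality on each block $\{s:a(s^+)=a\}$. Since $b^2+c^2=1$, the Lipschitz constant of $\Phi$ is at most $(1+\tau)/(b-2\tau)\le\lambda$.

To evaluate $\Phi$, it suffices to find $A(v)$. Use the weights $\omega=\lfloor q\max(v,0)\rfloor$, taken coordinatewise. They satisfy $\|\omega\|_2\le q$. For $s\in A(v)$, we have $\tau\sqrt q\ge2\sqrt{2N}$ and so
$$\sum_\alpha\omega(\alpha,P_s(\alpha))\ge q(\tau\sqrt q-1)>q\sqrt{2N}.$$
List decoding with $d=2N$ therefore finds a superset of $A(v)$ in polynomial time.

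**Part 2.** Suppose $\|(v,y)-h(s)\|\le\tau/2$. Then $\langle v,v_s\rangle\ge b-\tau$, and $\langle v,v_{s'}\rangle\le\tau^3/4+\tau/2\le\tau$ for $s'\ne s$. So $w(v)$ is the indicator of $s$, and $\Phi(v,y)=h(s^+)$. Hence $h_t=h(s_t)$ for $t\ge2$, and we may take $r=\tau/2$.

**Part 3.** The loss of the model at each step $t\ge2$ is
$$\log(V-1+e^c)-c\le\log V-c+2/V.$$
For $t\ge k+2$, the letters $x_{t-k},\dots,x_t$ are the values of $F_\kappa$ at $k+1$ consecutive points, starting from a uniform point. Their distribution does not depend on $t$, and it is computationally indistinguishable from uniform.

Let $\hat P$ be the distribution output by the circuit. Its loss is at least $Z=-\log(\hat P(x_t)+V^{-2})$. The statistic $Z$ is bounded and can be approximated efficiently, so replacing the letters by uniform ones changes $\mathbb EZ$ by $o(1)$. For uniform letters, Jensen's inequality gives
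$$\mathbb EZ\ge-\log(V^{-1}+V^{-2})\ge\log V-1/V .$$
The expected excess loss is thus at least $c-3/V-o(1)$, which exceeds $c_\infty-\gamma$ for large $N$.

**Part 4.** The letters form a stationary process determined by $s_2$, so any $k+1$ of them have entropy at most $2N\log2$. By stationarity, the terms of the chain rule for this entropy are non-increasing. Hence $H(x_t\mid x_{t-k},\dots,x_{t-1})\le2N\log2/(k+1)$, and the conditional distribution of $x_t$ attains this loss. ∎
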